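# Logarithmic loss of regularity for surfaces of weak sharp solutions in convex-composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex-composite problems whose outer functions are continuous and whose inner maps have locally Lipschitz derivatives. At a local weak sharp solution where the strong KKT condition of Zheng and Ng holds modulo a finite dimensional subspace, we ask how smooth a surface of solutions tangent to that subspace can be. Under their surjectivity assumptions it can be as smooth as the inner map. In every infinite dimensional Banach space we construct a problem, with a quadratic inner map and satisfying the quasi-strong KKT$^+$ condition, for which the derivative of every such surface has modulus of continuity at least of order $\delta(\log(1/\delta)/\log\log(1/\delta))^{1/2}$. In Hilbert spaces the modulus $\delta(\log(1/\delta))^{1/2}$ can always be attained, so the exponent $1/2$ is optimal. In spaces containing $\ell_1^n$ uniformly, the optimal exponent is $1$.

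**Keywords** Convex-composite optimization · Strong KKT condition · Weak sharp solution · Smooth selection · Positive reach

**Mathematics Subject Classification** 90C31 · 49J52 · 49J53 · 46B20

## 1 Introduction

Let $X$ be a real Banach space and consider the problem

$$\min\ \phi_0(x)\quad\text{s.t.}\quad \phi_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in C. \tag{1.1}$$

Throughout, $C$ is closed and convex and $\phi_i=\psi_i\circ f_i$, where $\psi_i$ is a continuous convex function on a Banach space $Y$ and $f_i:X\to Y$ has a locally Lipschitz derivative. Given a feasible point $\bar x$, let $S$ be the set of feasible $x$ with $\phi_0(x)\le\phi_0(\bar x)$. Following Zheng and Ng [20], we call $\bar x$ a *local weak sharp solution* if there are $\eta,\tau>0$ such that, for all $x$ near $\bar x$,

$$\eta\, d(x,S)\le \phi_0(x)-\phi_0(\bar x)+\tau\sum_{i=1}^m[\phi_i(x)]_++\tau d(x,C). \tag{1.2}$$

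This is a penalized form of the weak sharp minima of Burke and Ferris [3]. Let $I(\bar x)$ be the set of active indices and put

$$K(\bar x):=\partial\phi_0(\bar x)+\sum_{i\in I(\bar x)}\mathbb R_+\partial\phi_i(\bar x)+N(C,\bar x).$$

The *strong KKT condition* of [20] is $0\in\operatorname{int}K(\bar x)$. In our setting it makes $\bar x$ an isolated sharp solution [20, Theorem 3.1]. For nonisolated solutions, [20, Theorem 4.1] derives (1.2) from the *quasi-strong KKT$^+$ condition*. For the unconstrained minimization of $\psi\circ f$, this condition asks for $\eta,r>0$ such that

$$\eta B_{X^*}\cap N_c(S,z)\subset f'(z)^*\big(rB_{Y^*}\cap\partial\psi(f(z))\big)\quad\text{for all } z\in S\text{ near }\bar x. \tag{1.3}$$

A converse is obtained in [20, Theorem 4.2 and Proposition 4.1] when

$$C=X,\qquad f_0=\dots=f_m=f,\qquad f'(\bar x)\text{ is surjective}. \tag{1.4}$$

Further dual characterizations can be found in [19, 21].

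The strong KKT condition determines $S$ locally: it is a point. It is natural to seek a corresponding statement in the nonisolated case. Let $U\subset X$ be a subspace of finite dimension $k\ge1$. We say that the *strong KKT condition holds modulo $U$* at $\bar x$ if

$$K(\bar x)\subset U^\perp\quad\text{and}\quad 0\text{ is an interior point of }K(\bar x)\text{ relative to }U^\perp. \tag{1.5}$$

Such relative interior conditions are familiar from the theory of active manifolds [12]. Under (1.2) and (1.5), the tangent cone of $S$ at $\bar x$ is $U$. If (1.4) also holds, then near $\bar x$ the set $S$ is a $k$-dimensional manifold as smooth as $f$ (see Sect. 4).

Without (1.4), $S$ need not be a manifold, but one may hope that it contains one. By a *solution surface* at $\bar x$ we mean a $C^1$ map $u$ from an open ball about $0$ in $U$ into $S$, with $u(0)=\bar x$ and $u'(0)$ injective. We measure its regularity by

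$$\omega_u(\delta):=\sup\{\|u'(h)-u'(h')\|:\ \|h-h'\|\le\delta\}.$$

Known results suggest that some solution surface should be $C^{1,1}$, that is, should have $\omega_u(\delta)=O(\delta)$. In a Hilbert space, $S$ has positive reach near $\bar x$, in the sense of [9, 15]. Rataj and Zajíček showed that a $k$-dimensional set of positive reach in $\mathbb R^n$ is a $C^{1,1}$ manifold near each point whose tangent cone is a $k$-dimensional subspace ([17, Theorem 7.5]; see also [13]). If the tangent cone is a line, the set contains a $C^{1,1}$ curve through the point, whatever the dimension of the set [18, Theorem 4.4]. For graphs of codimension one, Ilmanen's lemma [11] inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one, and Bernard [2] proved this in Hilbert spaces.

We show that this expectation fails in every infinite dimensional Banach space. In Sect. 3 we construct a problem satisfying (1.2), (1.3) and (1.5) with $k=2$ such that every solution surface obeys

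$$\omega_u(\delta)\ \ge\ c_u\,\delta\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{1/2}\quad\text{for all small }\delta, \tag{1.6}$$

with $c_u>0$. The inner map is quadratic, and its derivative has closed range of codimension one. If $X$ contains $\ell_q^n$ uniformly, where $1\le q\le2$, the exponent $1/2$ can be replaced by $1/q$.

In Sect. 4 we prove that (1.2) and (1.5) always yield a solution surface with $\omega_u(\delta)=O(\delta\log(1/\delta))$. If $X$ is a Hilbert space, they yield one with

$$\omega_u(\delta)=O\big(\delta(\log(1/\delta))^{1/2}\big). \tag{1.7}$$

Thus the optimal power of the logarithm is determined in infinite dimensional Hilbert spaces and in spaces such as $\ell_1$, $c_0$ and $C[0,1]$. We do not decide whether the iterated logarithm in (1.6) can be removed. Section 5 records these conclusions and an application to sets of positive reach.

## 2 Preliminaries

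We write $B(x,r)$ for an open ball and $B_{X^*}$ for the closed dual unit ball. The symbols $\partial$, $T_c$, $N_c$ and $\phi^\circ$ denote Clarke's subdifferential, tangent cone, normal cone and directional derivative. The Fréchet subdifferential and normal cone are $\hat\partial$ and $\hat N$. The letter $c$ denotes a positive constant that may change from line to line.

The following facts are standard (see [6, Theorem 2.3.10] and [14, Corollary 1.96]).

**Lemma 2.1** (i) *Let $\phi=\psi\circ f$, with $\psi$ continuous and convex and $f$ of class $C^1$. Then $\phi$ is locally Lipschitz, the set*

$$\partial\phi(x)=\hat\partial\phi(x)=f'(x)^*\partial\psi(f(x))$$

*is convex and weak$^*$ compact, and its support function is $\phi^\circ(x;h)=\psi'(f(x);f'(x)h)$.*

(ii) *If $A$ is closed and $a\in A$, then $\hat\partial d(\cdot,A)(a)=\hat N(A,a)\cap B_{X^*}$.*

Subdividing segments gives $\omega_u(j\delta)\le j\omega_u(\delta)$ for $j\in\mathbb N$. Hence

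$$\omega_u(\delta')/\delta'\le 2\,\omega_u(\delta)/\delta\qquad(0<\delta\le\delta'). \tag{2.1}$$

A space $V$ *contains $\ell_q^n$ uniformly* if there are $\alpha>0$ and linear maps $J_n:\mathbb R^n\to V$ with

$$\alpha\|y\|_q\le\|J_ny\|\le\|y\|_q\qquad(y\in\mathbb R^n,\ n\in\mathbb N). \tag{2.2}$$

By Dvoretzky's theorem [8], every infinite dimensional Banach space has this property for $q=2$. The property passes to closed subspaces of codimension two. Indeed, split the basis of a copy of $\ell_q^{3n}$ into triples and choose a nonzero vector of the subspace in the span of each triple.

We also need some elementary properties of the heat semigroup. For bounded continuous $w:\mathbb R^k\to X$, put $E_tw:=\gamma_t*w$, where $\gamma_t(x):=(4\pi t)^{-k/2}e^{-|x|^2/4t}$. For $j=1,2,3$ one has $|D^j\gamma_t|\le ct^{-j/2}\gamma_{2t}$, and therefore

$$\|D^jE_tw\|_\infty\le ct^{-j/2}\|w\|_\infty,\qquad \|D^jE_tw\|_\infty\le ct^{(1-j)/2}\operatorname{Lip}(w). \tag{2.3}$$

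Let $C_b^2$ be the class of $C^2$ maps that are bounded together with their first two derivatives. For $w\in C_b^2$,

$$E_tw-w=\int_0^tE_r\Delta w\,dr. \tag{2.4}$$

Combining (2.3) and (2.4), and optimizing in $t$ for the second estimate, we get

$$\|Dw-DE_tw\|_\infty\le c\sqrt t\,\|\Delta w\|_\infty,\qquad \|Dw\|_\infty^2\le c\|w\|_\infty\|\Delta w\|_\infty. \tag{2.5}$$

Finally, $R_sw:=\int_0^\infty e^{-t}E_{st}w\,dt$ is the convolution of $w$ with an even probability density of second moment $2ks$. If $w$ is bounded and Lipschitz, then $R_sw\in C_b^2$ by (2.3), and $(I-s\Delta)R_sw=w$. If $w\in C_b^2$, then $R_s(I-s\Delta)w=w$.

## 3 Weak sharp solutions without $C^{1,1}$ solution surfaces

We start with a finite dimensional construction. Its $n$ coordinates oscillate at $n$ different scales along one line. Each is allowed a small tolerance, which is so concave across the line that it hides the mixed second derivative from the support function. The tolerance is nevertheless too small for a selection to avoid that derivative. The use of mixed derivatives is suggested by the classical fact that pure second derivatives do not control them in the supremum norm [7].

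We write $x=(s,t)$ for points of $\mathbb R^2$ and $|\cdot|$ for the Euclidean norm.

**Lemma 3.1** *There is an absolute constant $c_0$ such that, for each $n\in\mathbb N$, some multifunction $F_n:\mathbb R^2\rightrightarrows\mathbb R^n$ with nonempty compact convex values has the following properties.*

(i) *$F_n(x)=\{0\}$ for $x\notin(-1,1)^2$, and $\|y\|_1\le c_0$ whenever $y\in F_n(x)$.*

(ii) *For each $\xi\in[-1,1]^n$, the function $h_n(x,\xi):=\max_{y\in F_n(x)}\langle\xi,y\rangle$ is $c_0$-Lipschitz in $x$, and $h_n(\cdot,\xi)-c_0|\cdot|^2$ is concave.*

(iii) *Let $\delta_n:=(4n)^{-n-1}$. For every $C^1$ selection $G$ of $F_n$ on $[-1,1]^2$, there are $x,x'\in[-1,1]^2$ with*

$$|x-x'|\le\delta_n\quad\text{and}\quad\|\partial_tG(x)-\partial_tG(x')\|_1\ge n\delta_n.$$

*Proof* Fix $C^\infty$ functions $\chi$ and $\vartheta$ supported in $[-1,1]$, with $0\le\vartheta\le1$, such that $\chi(v)=v$ and $\vartheta(v)=1$ for $|v|\le1/2$. Let $\mu(v):=([1-|v|^{3/2}]_+)^2$. This function is $C^1$, and $\mu''(v)=-\frac32|v|^{-1/2}+6|v|$ for $0<|v|<1$. Thus

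$$\mu''(v)\le6\quad(v\ne0,\pm1),\qquad \mu''(v)\le-|v|^{-1/2}\quad(0<|v|\le1/6). \tag{3.1}$$

Put $a_i:=(4n)^{-i}$ and, for $1\le i\le n$,

$$g_i(s,t):=a_i^2\cos(\pi s/a_i)\,\chi(t/a_i),\qquad m_i(t):=a_{i+1}^2\,\mu(t/a_{i+1}).$$

Define

$$F_n(s,t):=\vartheta(s)\prod_{i=1}^n\big[g_i(s,t)-m_i(t),\ g_i(s,t)+m_i(t)\big].$$

Since $\sum a_i\le1/3$, (i) holds.

To prove (ii), write $h_n(\cdot,\xi)=\vartheta h$, where

$$h=\sum_{i=1}^n|\xi_i|\,(m_i\pm g_i)$$

and the signs are those of the $\xi_i$. The function $h$ is $C^1$, with $|h|+|\nabla h|\le c\sum a_i\le c$. It is smooth outside finitely many horizontal lines, and we estimate its Hessian away from these lines.

The Hessian of $m_i\pm g_i$ vanishes for $|t|>a_i$. By (3.1), its largest eigenvalue is always at most an absolute constant. Suppose that $v:=|t|/a_{i+1}\le1/6$. Then $g_i=a_it\cos(\pi s/a_i)$, and the Hessian form at $(\beta_1,\beta_2)$ is at most

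$$\pi^2v\beta_1^2+2\pi|\beta_1\beta_2|-v^{-1/2}\beta_2^2\ \le\ \pi^2(v+v^{1/2})\beta_1^2\ \le\ 2\pi^2v^{1/2}\beta_1^2.$$

In all cases, therefore,

$$D^2(m_i\pm g_i)\le c\,\mathbf 1_{\{|t|\le a_i\}}\min\{1,(|t|/a_{i+1})^{1/2}\}\,I. \tag{3.2}$$

For $|t|\le a_1$, let $j\le n$ be the largest index with $|t|\le a_j$. For $i<j$ we have $(|t|/a_{i+1})^{1/2}\le2^{-(j-i-1)}$. The right sides of (3.2) thus sum to at most $3cI$.

Since $\vartheta\ge0$, the product rule now bounds $D^2(\vartheta h)$ from above by an absolute multiple of $I$. For suitable $c_0$, the $C^1$ function $\vartheta h-c_0|\cdot|^2$ is consequently concave on every nonhorizontal line. By continuity it is concave on $\mathbb R^2$. This gives (ii).

To prove (iii), write $\delta=\delta_n=a_{n+1}$ and let $M\delta$ be the maximum of $\|\partial_tG(x)-\partial_tG(x')\|_1$ over pairs with $|x-x'|\le\delta$. Suppose that $M<n$, and put $w(s):=\partial_tG(s,0)$. Since $m_i(\pm a_{i+1})=0$,

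$$G_i(s,\pm a_{i+1})=\pm a_ia_{i+1}\cos(\pi s/a_i)\qquad(0\le s\le1/2).$$

By the mean value theorem, $\partial_tG_i(s,t)=a_i\cos(\pi s/a_i)$ for some $|t|\le a_{i+1}$. As $a_{i+1}/\delta$ is an integer, it follows that

$$|w_i(s)-a_i\cos(\pi s/a_i)|\le Ma_{i+1}\le a_i/4.$$

Hence $w_i$ changes by at least $a_i$ between consecutive multiples of $a_i$ in $[0,1/2]$. There are $1/(2a_i)$ such intervals, and their endpoints are multiples of $\delta$. Summing over $i$, we obtain

$$\frac n2\le\sum_{l=0}^{1/(2\delta)-1}\|w((l+1)\delta)-w(l\delta)\|_1\le\frac M2,$$

a contradiction. ∎

**Theorem 3.1** *Let $1\le q\le2$ and let $X$ contain $\ell_q^n$ uniformly; for $q=2$, $X$ may be any infinite dimensional Banach space. Let $U\subset X$ be a two dimensional subspace. There are a continuous quadratic form $Q$ of rank two on $X$ and a continuous convex function $\psi$ on $X\times\mathbb R$ such that, with*

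$$f(z):=(z,Q(z)),\qquad\phi:=\psi\circ f,\qquad S:=\{z:\phi(z)\le0\},$$

*the following statements hold.*

(i) *$\phi(0)=0$ and $\phi\ge d(\cdot,S)$ on $X$.*

(ii) *The problem of minimizing $\phi$ over $X$ satisfies (1.3) and (1.5) at $\bar x=0$.*

(iii) *For every solution surface $u$ at $0$ there is $c_u>0$ such that, for all small $\delta>0$,*

$$\omega_u(\delta)\ge c_u\,\delta\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{1/q}.$$

*Proof* Write $X=U\oplus V$ with $V$ closed, and identify $U$ with $\mathbb R^2$. Choose $J_n:\mathbb R^n\to V$ as in (2.2). Let $r_n:=4^{-n}$ and $x_n:=(2r_n,0)$. The squares $W_n:=x_n+[-r_n,r_n]^2$ are disjoint and accumulate only at $0$. Define

$$F(x):=r_n^2J_nF_n\big((x-x_n)/r_n\big)\qquad(x\in W_n),$$

and $F(x):=\{0\}$ elsewhere. By Lemma 3.1(i),

$$\|y\|\le c_0|x|^2\qquad(y\in F(x)). \tag{3.3}$$

For $\xi\in B_{V^*}$ we have $J_n^*\xi\in[-1,1]^n$, and the support function of $F(x)$ is

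$$H(x,\xi)=\sum_nr_n^2\,h_n\big((x-x_n)/r_n,\ J_n^*\xi\big).$$

It is $c_0$-Lipschitz in $x$. Near any $x\ne0$ at most one term is nonzero. Thus $H(\cdot,\xi)-c_0|\cdot|^2$ is concave on each line missing $0$, and hence on $U$.

For $x\in U$ and $y\in V$, put $Q(x+y):=|x|^2$ and

$$\phi(x+y):=d(y,F(x))=\sup_{\xi\in B_{V^*}}\big(\langle\xi,y\rangle-H(x,\xi)\big).$$

Then $\phi$ is Lipschitz and $\phi+c_0Q$ is convex. So $\psi(z,r):=\phi(z)+c_0Q(z)-c_0r$ is continuous and convex, and $\phi=\psi\circ f$. Moreover $S=\{x+y:y\in F(x)\}$, which gives (i).

By (3.3), $|\phi(x+y)-\|y\||\le c_0|x|^2$. Hence

$$K(0)=\partial\phi(0)=\{x^*\in U^\perp:\ \|x^*|_V\|\le1\},$$

and (1.5) holds.

To verify (1.3), let $z\in S$. Since $\phi$ vanishes on $S$ and dominates $d(\cdot,S)$, Lemma 2.1 gives

$$\hat N(S,z)\cap B_{X^*}\subset\partial\phi(z)\subset\hat N(S,z). \tag{3.4}$$

Thus $\hat N(S,z)\cap B_{X^*}=\partial\phi(z)\cap B_{X^*}$ is weak$^*$ compact. By the Krein–Šmulian theorem, the convex cone $\hat N(S,z)$ is weak$^*$ closed.

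If $h\in X$ is polar to this cone, then $\phi^\circ(z;h)\le0$. For $z_j\to z$ in $S$ and $t_j\downarrow0$, this gives $d(z_j+t_jh,S)\le\phi(z_j+t_jh)=o(t_j)$. Hence $h\in T_c(S,z)$, and the bipolar theorem yields $N_c(S,z)\subset\hat N(S,z)$. Now (3.4), Lemma 2.1(i) and the local boundedness of $\partial\psi$ give (1.3) with $\eta=1$. This proves (ii).

Finally, let $u=v+w$ be a solution surface, decomposed along $U\oplus V$. By (3.3), $w'(0)=0$, so $v'(0)$ is invertible. On a small closed disc about $0$, the map $G:=w\circ v^{-1}$ is a $C^1$ selection of $F$. There $v^{-1}$ is Lipschitz and $G'=(w'(v')^{-1})\circ v^{-1}$. Therefore

$$\|G'(x)-G'(x')\|\le c\,\omega_u(|x-x'|).$$

For large $n$ the disc contains $W_n$. Apply Lemma 3.1(iii) to $x\mapsto r_n^{-2}J_n^{-1}G(x_n+r_nx)$. Using (2.2) and $\|y\|_q\ge n^{1/q-1}\|y\|_1$, we obtain

$$\omega_u(\varepsilon_n)\ge c^{-1}n^{1/q}\varepsilon_n,\qquad\text{where }\varepsilon_n:=r_n\delta_n=4^{-n}(4n)^{-n-1}.$$

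Let $\varepsilon_{n+1}<\delta\le\varepsilon_n$. By (2.1), $\omega_u(\delta)/\delta\ge(2c)^{-1}n^{1/q}$. Also $\log(1/\delta)=O(n\log n)$, so $\log(1/\delta)/\log\log(1/\delta)=O(n)$. This proves (iii). ∎

*Remark* The range of $f'(z)$ is a closed hyperplane of $X\times\mathbb R$ for every $z$. Thus the example violates (1.4) by a single dimension.

## 4 Strong KKT condition modulo a subspace and existence of solution surfaces

In this section $\bar x$ is a feasible point of (1.1) satisfying (1.2) and (1.5). We translate so that $\bar x=0$, fix a bounded linear projection $\Pi$ onto $U$, and denote the inclusion $U\to X$ by $\iota$. Random vectors are Borel and separably valued, and $\mathbb E$ denotes expectation.

**Proposition 4.1** *There are $\kappa\ge1$ and $0<\rho_0\le1/(8\kappa)$ such that:*

(i) *$d(\mathbb EZ,S)\le\kappa\,\mathbb E\|Z-\mathbb EZ\|^2$ for every random vector $Z$ with values in $S\cap B(0,\rho_0)$;*

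(ii) *$\|z-\Pi z\|\le\kappa\|z\|^2$ for $z\in S\cap B(0,\rho_0)$;*

(iii) *$d(h,S)\le\kappa\|h\|^2$ for $h\in U\cap B(0,\rho_0)$.*

*Proof* Let $p$ be the right side of (1.2). Then $p=\Psi\circ\mathbf f$, where $\mathbf f(x):=(f_0(x),\dots,f_m(x),x)$ and $\Psi$ is continuous and convex. Lemma 2.1 and convex calculus give

$$\partial p(0)=D_\tau:=\partial\phi_0(0)+\sum_{i\in I(0)}[0,\tau]\,\partial\phi_i(0)+\tau B_{X^*}\cap N(C,0).$$

The closed convex sets $D_\tau$ increase to $K(0)$.

We use the category argument of [20, Proposition 3.1]. By (1.5) and Baire's theorem, some $D_j$ contains a ball of $U^\perp$ whose center $x^*$ satisfies $-x^*\in K(0)$. By convexity, $D_\tau\supset\alpha B_{X^*}\cap U^\perp$ for some $\alpha>0$ and all large $\tau$. Fix such a $\tau$; increasing $\tau$ preserves (1.2). Then

$$p^\circ(0;z)\ge\alpha\, d(z,U)\quad(z\in X),\qquad p^\circ(0;h)=0\quad(h\in U). \tag{4.1}$$

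Near $0$, the function $p$ vanishes on $S$ and $\mathbf f'$ is Lipschitz. Also $\Psi$ is Lipschitz near $\mathbf f(0)$. For $Z$ as in (i) and $\rho_0$ small, Jensen's inequality gives $\Psi(\mathbb E\mathbf f(Z))\le0$. Taylor's formula gives

$$\|\mathbf f(\mathbb EZ)-\mathbb E\mathbf f(Z)\|\le c\,\mathbb E\|Z-\mathbb EZ\|^2.$$

Together with (1.2), these prove (i).

For small $z\in S$, (4.1) and convexity give

$$\alpha\, d(z,U)\le\Psi'(\mathbf f(0);\mathbf f'(0)z)\le\Psi(\mathbf f(0)+\mathbf f'(0)z)\le p(z)+c\|z\|^2=c\|z\|^2.$$

Since $\|z-\Pi z\|\le\|I-\Pi\|\,d(z,U)$, (ii) follows.

The unit sphere of $U$ is compact and $p$ is locally Lipschitz. Hence (4.1) implies $p(z+h)-p(z)\le\eta\|h\|/(4\|\Pi\|)$ for all small $z\in X$ and $h\in U$. If moreover $z\in S$, then (1.2) provides $z'\in S$ with

$$\|z'-z-h\|\le\|h\|/(2\|\Pi\|).$$

Given a small $h\in U$, start from $z_0=0$ and obtain $z_{j+1}$ by applying this to $z_j$ and $h_j:=h-\Pi z_j$. Then $\|h_{j+1}\|\le\frac12\|h_j\|$ and $\|z_{j+1}-z_j\|\le\frac32\|h_j\|$. The iterates have norm at most $3\|h\|$ and converge to some $z\in S$ with $\Pi z=h$. Now (ii) gives (iii), after enlarging $\kappa$ and decreasing $\rho_0$. ∎

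*Remark* By (ii) and (iii), the contingent cone $T(S,0)$ equals $U$. Suppose that (1.4) also holds. Then $S=f^{-1}(A)$ for a closed convex set $A$, and the Lyusternik–Graves theorem gives $U=f'(0)^{-1}T(A,f(0))$. Thus $T(A,f(0))$ is the finite dimensional subspace $W:=f'(0)U$, and $A$ coincides with $f(0)+W$ near $f(0)$. Locally, $S$ is the zero set of $f-f(0)$ modulo $W$. The derivative of this map at $0$ is onto $Y/W$ and has kernel $U$. By the implicit function theorem, $S$ is locally a manifold as smooth as $f$.

**Lemma 4.1** *Let $0<r<\rho_0$ and let $u:U\cap B(0,r)\to S$ be a $C^1$ map with*

$$\|u(h)-h\|\le\frac r{2\|\Pi\|},\qquad\|u'(h)-\iota\|\le\frac1{2\|\Pi\|}\qquad\text{for all }h.$$

*Then $u(a+\cdot)$, restricted to $U\cap B(0,r/2)$, is a solution surface for some $a\in U$ with $\|a\|\le r/2$.*

*Proof* The map $h\mapsto\Pi(h-u(h))$ is a contraction of the closed ball of radius $r/2$ in $U$. Its fixed point $a$ satisfies $\Pi u(a)=0$ and $\|u(a)\|\le r$. Proposition 4.1(ii) forces $u(a)=0$. Finally, $u'(a)$ is injective because $\|u'(a)-\iota\|\le1/2$. ∎

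**Theorem 4.1** *Let $X$ be a Banach space and suppose that (1.2) and (1.5) hold. Then some solution surface satisfies $\omega_u(\delta)=O(\delta\log(1/\delta))$ as $\delta\downarrow0$.*

*Proof* Let $\rho>0$ be small, and put $r_j:=2^{-j-2}\rho$, $B_j:=U\cap B(0,\rho/2+2r_j)$ and $A:=100\kappa$. Let $\zeta_j$ be the rescaling to radius $r_j$ of a fixed even smooth probability density supported in the open unit ball of $U$. Starting from $u_0(h)=h$, we construct smooth maps $u_j:B_j\to X$ with

$$\|u_j\|\le2\rho,\qquad\|u_j'\|\le2,\qquad d(u_j(h),S)\le Ar_j^2. \tag{4.2}$$

For $j=0$ these bounds follow from Proposition 4.1(iii).

Given $u_j$, choose a countably valued Borel map $v_j:B_j\to S$ with $\|v_j-u_j\|\le2Ar_j^2$, and put $u_{j+1}:=\zeta_j*v_j$ on $B_{j+1}$. The values averaged at any one point form a set of diameter at most $4r_j+4Ar_j^2\le5r_j$. Proposition 4.1(i) gives $d(u_{j+1}(h),S)\le25\kappa r_j^2=Ar_{j+1}^2$. Moreover,

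$$\|D^l(u_{j+1}-\zeta_j*u_j)\|\le cr_j^{2-l}\qquad(l=0,1,2),$$

with $c$ independent of $j$ and $\rho$. Convolution with $\zeta_j$ does not increase supremum norms. Summing these errors therefore gives the first two bounds in (4.2) for small $\rho$, as well as $\|u_j''\|\le cj$. Since $\zeta_j$ is even, it follows that

$$\|u_{j+1}-u_j\|\le c(j+1)r_j^2,\qquad\|u_{j+1}'-u_j'\|\le c(j+1)r_j.$$

Hence $u_j$ converges in $C^1$ on $U\cap B(0,\rho/2)$ to an $S$-valued map $u$, with $\|u(h)-h\|\le c\rho^2$ and $\|u'-\iota\|\le c\rho$. Comparison with $u_j'$ gives $\omega_u(r_j)\le c(j+1)r_j$. Lemma 4.1 finishes the proof. ∎

For Hilbert spaces we need the usual properties of projections onto sets of positive reach (cf. [9, 15]). We derive them from Proposition 4.1(i).

**Lemma 4.2** *Let $X$ be a Hilbert space. Each $z\in B(0,\rho_0/3)$ has a unique nearest point $Pz$ in $S$. For $z,z'\in B(0,\rho_0/3)$ and $y\in S\cap B(0,\rho_0)$,*

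$$\langle z-Pz,\,y-Pz\rangle\le\kappa\|z-Pz\|\,\|y-Pz\|^2, \tag{4.3}$$

$$\big(1-\kappa d(z,S)-\kappa d(z',S)\big)\|Pz-Pz'\|\le\|z-z'\|. \tag{4.4}$$

*Proof* Put $d:=d(z,S)$. For $y_0,y_1\in S\cap B(0,\rho_0)$ and $0<\lambda<1$, Proposition 4.1(i) gives

$$\|z-(1-\lambda)y_0-\lambda y_1\|\ge d-e,\qquad e:=\kappa\lambda(1-\lambda)\|y_0-y_1\|^2.$$

The square of the left side is thus at least $d^2-2de$. Expanding it, we get

$$d^2+\lambda(1-\lambda)(1-2\kappa d)\|y_0-y_1\|^2\le(1-\lambda)\|z-y_0\|^2+\lambda\|z-y_1\|^2. \tag{4.5}$$

Taking $\lambda=1/2$ shows that every minimizing sequence is Cauchy, so $Pz$ exists and is unique. Taking $y_0=Pz$ and $y_1=y$, subtracting $d^2$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (4.3). Adding (4.3) for the pairs $(z,Pz')$ and $(z',Pz)$ gives (4.4). ∎

The next proof constructs a map with bounded Laplacian by penalizing the distance to $S$, as is done for harmonic maps [5]. A bounded Laplacian alone gives only the modulus $\delta\log(1/\delta)$. The gain comes from the fact that the change of the smoothed Hessian from one scale to the next is almost orthogonal to that Hessian. To see this we use the mean value argument for quadratic growth in the obstacle problem [4]. Following second order approximations through the scales is also the method of [1]. For constrained harmonic maps into domains with smooth boundary, see [10]; no smoothness of $S$ is available here.

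**Theorem 4.2** *Let $X$ be a Hilbert space and suppose that (1.2) and (1.5) hold. Then some solution surface satisfies*

$$\omega_u(\delta)=O\big(\delta(\log(1/\delta))^{1/2}\big)\qquad(\delta\downarrow0).$$

*If $\dim U=1$, it can be chosen with $\omega_u(\delta)=O(\delta)$.*

*Proof* Identify $U$ isometrically with $\mathbb R^k$. Fix a smooth compactly supported $b_1:U\to U$ that is the identity on the unit ball. Let $L\ge1$ bound $\|b_1\|_\infty$, $\operatorname{Lip}(b_1)$ and $\|\Delta b_1\|_\infty$. Put

$$A:=(17+18k)\kappa L^2,\qquad b(x):=\rho\, b_1(x/\rho),$$

where $\rho\in(0,1)$ is so small that $6L\rho<\rho_0$, $3A\rho\le1$ and $8\kappa A\rho^2\le1$. Using Proposition 4.1(iii), we have

$$\|b\|_\infty\le L\rho,\quad\operatorname{Lip}(b)\le L,\quad\|\Delta b\|_\infty\le L/\rho,\quad\|Pb-b\|_\infty\le\kappa L^2\rho^2.$$

*Step 1: a penalized equation.* For $0<\theta\le1/2$, let $\mathcal U_\theta$ consist of the maps $u:U\to X$ with

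$$\operatorname{Lip}(u)\le2L,\qquad\|u-b\|_\infty\le2A\rho^2,\qquad\sup_x d(u(x),S)\le A\theta\rho^2.$$

This set is complete in the uniform metric, and it contains $Pb$. By (4.4), $P$ is $(1+\theta/2)$-Lipschitz on the set of all values of such maps. Hence $\operatorname{Lip}(Pu)\le3L$ and $\|Pu\|_\infty\le2L\rho$ for $u\in\mathcal U_\theta$. Define

$$Tu:=R_{\theta\rho^3}\big(\theta b+(1-\theta)Pu\big).$$

Since $(1-\theta)(1+\theta/2)\le1-\theta/2$, the map $T$ contracts uniform distances, and

$$\operatorname{Lip}(Tu)\le\theta L+(1-\theta/2)2L=2L.$$

The identity $R_sb-b=sR_s\Delta b$ gives

$$\|Tu-b\|_\infty\le L\theta\rho^2+(1-\theta)(2A\rho^2+A\theta\rho^2)\le2A\rho^2.$$

For the third condition, let $\xi$ be distributed according to the kernel of $R_{\theta\rho^3}$. Independently of $\xi$, choose $Z=Pb(x+\xi)$ with probability $\theta$ and $Z=Pu(x+\xi)$ otherwise. Then $\|Tu(x)-\mathbb EZ\|\le\kappa L^2\theta\rho^2$, and

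$$\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\|Z-Pu(x)\|^2\le16L^2\theta\rho^2+18kL^2\theta\rho^3.$$

Proposition 4.1(i) gives $d(Tu(x),S)\le A\theta\rho^2$.

Thus $T$ has a fixed point $u=u_\theta$ in $\mathcal U_\theta$. It belongs to $C_b^2$ and satisfies

$$\Delta u=\rho^{-3}(u-b)+\nu,\qquad\nu:=\frac{1-\theta}{\theta\rho^3}(u-Pu). \tag{4.6}$$

In particular,

$$\|\nu\|_\infty\le A/\rho,\qquad\|\Delta u\|_\infty\le3A/\rho. \tag{4.7}$$

By (4.3),

$$\langle\nu(x),\,z-Pu(x)\rangle\le\kappa A\rho^{-1}\|z-Pu(x)\|^2\qquad(z\in S\cap B(0,\rho_0)). \tag{4.8}$$

*Step 2: convergence as $\theta\downarrow0$.* Let $\tilde u,\tilde\nu$ correspond to another parameter $\tilde\theta$, and put $w:=u-\tilde u$. By (4.4), $\|Pu-P\tilde u\|^2\le2\|w\|^2$ pointwise. Applying (4.8) to both solutions and using (4.7), we obtain

$$\langle\nu-\tilde\nu,w\rangle\ge-4\kappa A\rho^{-1}\|w\|^2-2A^2\rho(\theta+\tilde\theta).$$

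Since $\Delta\|w\|^2\ge2\langle w,\Delta w\rangle$ and $8\kappa A\rho^2\le1$, equation (4.6) yields

$$(I-\rho^3\Delta)\|w\|^2\le4A^2\rho^4(\theta+\tilde\theta).$$

Applying the positive operator $R_{\rho^3}$ gives the same bound for $\|w\|^2$.

By (2.5) and (4.7), $u_\theta$ and $u_\theta'$ therefore converge uniformly as $\theta\downarrow0$. The limit $u_0$ is $C^1$ and takes its values in $S$. Applying (2.5) to $u_\theta-b$ shows that

$$\|u_0-b\|_\infty\le2A\rho^2,\qquad\|u_0'-b'\|_\infty\le c\rho^{1/2},$$

with $c$ independent of $\rho$. Fix $\rho$ so small that Lemma 4.1 applies to $u_0$ with $r=\rho$.

It remains to estimate $\omega_{u_0}$. If $k=1$, then (4.7) already shows that $u_0'$ is Lipschitz. From now on constants may depend on $\rho$, but not on $\theta$.

*Step 3: almost orthogonality.* Let $u=u_\theta$, fix indices $i,j$, and put

$$a(t,x):=\partial_i\partial_jE_tu(x)\qquad(\theta\le t\le1).$$

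By (2.3), (4.7) and the identity $E_tu=E_1u-\int_t^1E_r\Delta u\,dr$,

$$\|a(t,x)\|\le ct^{-1/2},\qquad\|a(t,x)-a(t,y)\|\le ct^{-1/2}|x-y|. \tag{4.9}$$

We claim that

$$|\langle\nu(y),a(t,y)\rangle|\le c\qquad(y\in U,\ \theta\le t\le1). \tag{4.10}$$

Fix $y$ and consider the scalar function $g(x):=\langle\nu(y),u(x)-u(y)\rangle$. Use (4.8) at $y$ with $z=Pu(x)$, together with $\operatorname{Lip}(Pu)\le3L$ and $\|u-Pu\|_\infty\le A\theta\rho^2$. This gives a constant $c_1$ such that

$$\tilde g(x):=c_1(|x-y|^2+\theta)-g(x)\ge0\qquad(x\in U).$$

Since $g(y)=0$ and $|\Delta g|\le c$, (2.4) gives $E_{2t}g(y)\ge-ct$. Hence $(\gamma_{2t}*\tilde g)(y)\le ct$. As $\tilde g$ is nonnegative and $|\partial_i\partial_j\gamma_t|\le ct^{-1}\gamma_{2t}$, we conclude that

$$|(\partial_i\partial_j\gamma_t*\tilde g)(y)|\le c.$$

The quadratic part of $\tilde g$ contributes $0$ or $2c_1$ to this convolution. Since $\partial_i\partial_jE_tg(y)=\langle\nu(y),a(t,y)\rangle$, (4.10) follows.

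*Step 4: summation over the scales.* By (4.6),

$$\partial_ta(t,x)=\rho^{-3}\partial_i\partial_jE_t(u-b)(x)+\int\partial_i\partial_j\gamma_t(x-y)\,\nu(y)\,dy.$$

The first term has norm at most $ct^{-1/2}$ by (2.3). For the second, (4.7), (4.9) and (4.10) give

$$|\langle\nu(y),a(t,x)\rangle|\le c(1+t^{-1/2}|x-y|).$$

Taking the inner product with $a(t,x)$, we obtain

$$\big|\partial_t\|a(t,x)\|^2\big|\le\frac ct+\frac ct\int\gamma_{2t}(x-y)\big(1+t^{-1/2}|x-y|\big)\,dy\le\frac ct.$$

Integration from $t$ to $1$ gives $\|D^2E_tu\|_\infty^2\le c\log(e/t)$.

Now let $\sqrt\theta\le\delta\le1$ and $|x-x'|\le\delta$. With $t=\delta^2$, (2.5) and (4.7) yield

$$\|u'(x)-u'(x')\|\le2\|Du-DE_tu\|_\infty+\delta\|D^2E_tu\|_\infty\le c\,\delta(\log(e/\delta))^{1/2}.$$

Letting $\theta\downarrow0$ gives the same estimate for $u_0$ and every $\delta\in(0,1]$. ∎

## 5 Applications to optimal exponents and sets of positive reach

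Call $\beta\ge0$ *admissible* for $X$ if every problem (1.1) on $X$, at every feasible point satisfying (1.2) and (1.5) for some finite dimensional $U$, has a solution surface with

$$\omega_u(\delta)=O\big(\delta(\log(1/\delta))^\beta\big).$$

Thus $\beta=0$ is admissible exactly when a $C^{1,1}$ solution surface always exists.

**Theorem 5.1** *Let $X$ be an infinite dimensional Banach space.*

(i) *Every $\beta\ge1$ is admissible, and no $\beta<1/2$ is admissible.*

(ii) *If $X$ is a Hilbert space, then $\beta$ is admissible if and only if $\beta\ge1/2$.*

(iii) *If $X$ contains $\ell_1^n$ uniformly, then $\beta$ is admissible if and only if $\beta\ge1$.*

*These statements remain true if one considers only unconstrained problems that have a quadratic inner map, satisfy (1.3), and have $\dim U=2$.*

*Proof* Theorems 4.1 and 4.2 give the assertions of admissibility. Theorem 3.1 excludes every $\beta<1/q$ by a problem of the restricted kind. Apply it with $q=2$ for (i) and (ii), and with $q=1$ for (iii). ∎

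*Remark* The same thresholds hold for the convex-composite inequalities $\phi(x)\le0$ of [20, Sect. 5], when the inner map has a locally Lipschitz derivative. Take $\phi_0=0$, $\phi_1=\phi$ and $C=X$, with $\phi(\bar x)=0$. Then (1.2) is metric regularity of the inequality, and (1.5) reads $\mathbb R_+\partial\phi(\bar x)=U^\perp$. The function in Theorem 3.1 has both properties.

A closed subset of a Hilbert space has *reach at least $r$* if every point at distance less than $r$ from it has a unique nearest point in it. See [16] for the finite dimensional theory.

**Theorem 5.2** (i) *There is a boundedly compact set of positive reach in $\ell_2$ whose contingent cone at $0$ is a plane, and which contains no two dimensional $C^{1,1}$ submanifold through $0$.*

(ii) *For every $n$, the graph of $F_n$ in the Euclidean space $\mathbb R^{2+n}$ has reach at least $1/(2c_0)$, while every $C^{1,1}$ selection $G$ of $F_n$ on $[-1,1]^2$ satisfies $\operatorname{Lip}(G')\ge\sqrt n$.*

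*Proof* Apply the construction of Theorem 3.1 with $X=\ell_2$, $q=2$, $V$ the orthogonal complement of $U$, and $U$ identified isometrically with $\mathbb R^2$. Convexity of $\phi+c_0Q$ gives

$$d((1-\lambda)y_0+\lambda y_1,S)\le c_0\lambda(1-\lambda)\|y_0-y_1\|^2\qquad(y_0,y_1\in S,\ 0\le\lambda\le1).$$

Hence (4.5) holds globally with $\kappa=c_0$, and $S$ has reach at least $1/(2c_0)$.

A bounded sequence in $S$ has a subsequence that either lies in one finite dimensional space $U+J_n\mathbb R^n$ or tends to $0$. So the closed set $S$ is boundedly compact. Its contingent cone at $0$ is $U$ by Proposition 4.1, and Theorem 3.1(iii) excludes a $C^{1,1}$ submanifold of dimension two through $0$. This proves (i).

The same argument for the reach applies to the function $(x,y)\mapsto d(y,F_n(x))$, by Lemma 3.1(ii). The bound on $\operatorname{Lip}(G')$ follows from Lemma 3.1(iii) and $\|y\|_2\ge n^{-1/2}\|y\|_1$. ∎

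In particular, Ilmanen's lemma has no vector valued version with a constant independent of the dimension of the target, even for box valued multifunctions on the plane.
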